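\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Prediction of Spatial Intensities:\\ Sharp Limits of a Kullback--Leibler Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized Poisson spline method of Osama, Zachariah and Stoica comes with a bound on its excess Kullback--Leibler risk. We determine which $L^p$ errors of the predicted counts this bound controls, for bounded independent counts on a fully observed regular grid and cubic B-splines of fixed width. On the line it controls the mean squared error, with no bound assumed on the fitted or true log-intensity. For wide splines the corresponding inequality is false for every $p>2$. In the plane, with tensor-product splines, it controls nothing beyond $p=1$. For every $p>1$ and every admissible regularization exponent, we construct a sequence of processes with at most two events per region along which the bound tends to zero and the $L^p$ error tends to infinity, both polynomially in the sample size.
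\end{abstract}

\section{Introduction}

A spatial intensity is often learned by counting events in small regions and fitting a penalized log-linear Poisson model. Osama, Zachariah and Stoica \cite{osama} do this with one cubic B-spline per region and a weighted $\ell_1$ penalty, and they bound the excess Kullback--Leibler (KL) risk of the fit. Their intensity maps and conformal residuals depend on a different quantity, the error in the predicted counts. The KL divergence grows only linearly in an overprediction, so a small divergence leaves room for tall, narrow peaks. We ask whether the estimator actually produces such peaks.

KL bounds are the usual form of guarantee for these estimators. They are known for general regularized likelihoods \cite{zhuang}, for the Poisson lasso over a dictionary \cite{ivanoff}, and for exponential family trend filtering \cite{sadhanala}. The standard passage to squared error uses boundedness of the log-intensity, which is either imposed on the fit \cite[App.~B.7]{sadhanala} or derived from smoothness of the target \cite{barron}. Piecewise constant fits are an exception, because there the likelihood and least squares solutions coincide \cite{dumbgen,sadhanala}. We know of no earlier result that decides the question for penalized cubic splines without such conditions.

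For a fully observed regular grid and splines of fixed width, we prove the following.
\begin{itemize}
\item In the plane, with tensor-product splines, the bound of \cite{osama} can be at most $n^{-c}$ while the $L^p$ error grows polynomially in $n$, for any given $p>1$ (Theorem~\ref{thm:plane}).
\item On the line, the same bound, multiplied by a constant times the maximum count, also bounds the mean squared error (Theorem~\ref{thm:line}).
\item On the line, with wide splines, the exponent $2$ cannot be increased (Theorem~\ref{thm:sharp}).
\end{itemize}
The planar example uses Riesz products with frequencies on a hyperbola, a device from discrepancy and approximation theory \cite{halasz,temlyakov}. The example on the line uses Chebyshev polynomials as dual certificates, as in \cite{decastro}.

\emph{Notations:} $\En$ is the average over regions and $\Pn(A)=\En\one_A$. The total variation norm of a measure is $\|\nu\|$. The positive constants $c,C$ may change from line to line.

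\section{Problem formulation}

Divide $[0,1]^d$, $d\in\{1,2\}$, into $n$ congruent intervals or squares. We call their centers $x_1,\dots,x_n$ \emph{sites}. Each region yields one count $y_i\in\{0,\dots,Y\}$. The counts are independent with means $m_i>0$, and their distributions are otherwise arbitrary.

Fix a width $H>0$ and let $K(x)=b(x/H)$, where $b$ is the cubic B-spline
\[
b(t)=1-\tfrac32t^2+\tfrac34|t|^3\quad(|t|\le1),\qquad b(t)=\tfrac14(2-|t|)_+^3\quad(|t|\ge1).
\]
On the line, $\phi_k(x)=K(x-x_k)$. In the plane, where \cite{osama} does not give a formula, we use the standard tensor product $\phi_k(x)=(K\otimes K)(x-x_k)$. Put $s_\theta=\sum_k\theta_k\phi_k$ and $\mu_\theta=e^{s_\theta}$. For $\gamma\in(0,\frac12)$ and $\rho=n^{-\gamma}$, the estimator of \cite{osama} is $\hmu=\mu_{\hth}$, where
\begin{equation}\label{eq:crit}
\hth=\arg\min_\theta\ \En[\mu_\theta-ys_\theta]+\rho J(\theta),\qquad J(\theta)=\sum_kw_k|\theta_k|,\qquad w_k=\sqrt{\En\phi_k^2}.
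\end{equation}
The weights lie in $[c,1]$, with $c$ depending only on $H$.

Write $\kl(a,b)=a\ln(a/b)-a+b$ and $D(a\|b)=\En\kl(a,b)$. The Fourier transform of $K$ is positive almost everywhere, so the matrix $\Phi=(\phi_k(x_i))$ is positive definite. The minimizer $\theta^\star$ of the out-of-sample KL risk is therefore the unique vector with $\mu_{\theta^\star}=m$ at all sites, and the excess risk of $\theta$ is $D(m\|\mu_\theta)$. Theorem~1 of \cite{osama} states that, with high probability,
\begin{equation}\label{eq:source}
D(m\|\hmu)\le\Delta:=2\rho J(\theta^\star).
\end{equation}
The elementary inequality
\begin{equation}\label{eq:hell}
\kl(a,b)\ge(\sqrt a-\sqrt b)^2
\end{equation}
then gives $\En|\hmu-m|\le\Delta+2\sqrt{Y\Delta}$. Our goal is to find the $p>1$ for which $\Delta$ also controls $\En|\hmu-m|^p$.

\section{Accuracy of the predicted counts}

\subsection{Optimality and spline representations}

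Hoeffding's inequality and a union bound give, for $t>0$,
\begin{equation}\label{eq:hoeff}
\Pr\Big\{\max_k|\En[\phi_k(y-m)]|/w_k>t\rho\Big\}\le2n\exp(-2t^2n^{1-2\gamma}/Y^2).
\end{equation}
Let $\mathcal E$ be the event that this maximum is at most $\rho/2$. It has probability at least $1-\pi_n$, where
\[
\pi_n=2n\exp\{-n^{1-2\gamma}/(2Y^2)\}.
\]
Part (a) of the next lemma is the usual basic inequality \cite{osama,zhuang}, and it contains \eqref{eq:source}. Part (b) shows that $\hmu$ inherits the peaks of a nearly optimal candidate.

\begin{lemma}\label{lem:basic}
(a) On $\mathcal E$, every $\theta$ satisfies $D(m\|\hmu)+\frac12\rho J(\hth)\le D(m\|\mu_\theta)+\frac32\rho J(\theta)$.

(b) Suppose that $\mu_0=\mu_{\theta_0}$ satisfies $|\En[\phi_k(y-\mu_0)]|\le\rho w_k$ for all $k$. Then, for every $a>0$,
\[
\tfrac a4\,\Pn\{\mu_0\ge a,\ \hmu<a/4\}\le\rho J(\theta_0)-\En[(y-\mu_0)s_{\theta_0}]\le2\rho J(\theta_0).
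\]
\end{lemma}

\begin{proof}
For any positive $f$, the objective in \eqref{eq:crit} equals $D(f\|\mu_\theta)+\rho J(\theta)-\En[(y-f)s_\theta]$ up to an additive constant. Taking $f=m$ gives (a). Taking $f=\mu_0$ and comparing $\hth$ with $\theta_0$ bounds $D(\mu_0\|\hmu)$ by the middle expression in (b). Now apply \eqref{eq:hell}.
\end{proof}

We also need to know the cost of representing a function by the splines. Let $\V$ be the space of functions on $[0,1]$ whose third weak derivative has bounded variation. Define
\[
\Z=[0,1]\cap\big(H\mathbb Z\cup(1+H\mathbb Z)\big),\qquad
\|q\|_\V=\max_{j\le3}\|q^{(j)}\|_\infty+\|q^{(4)}\|,\qquad
[q]=\max_{z\in\Z,\ j\le2}|q^{(j)}(z)|.
\]
The following lemma is proved in the appendix. Its constants depend only on $H$.

\begin{lemma}\label{lem:rep}
(a) Every $q\in\V$ equals $K*\nu+\sum_{z\in\Z}a_zK'(\cdot-z)$ on $[0,1]$, where $\nu$ is a measure on $[0,1]$, $\|\nu\|\le C\|q\|_\V$ and $|a_z|\le C[q]$.

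(b) Let $O\subset[0,1]\setminus\Z$ be a closed interval. Every smooth $q$ supported in $O^2$ equals $(K\otimes K)*\nu$ on $[0,1]^2$, where $\|\nu\|\le C\|\partial_1^4\partial_2^4q\|_\infty$. The measure $\nu$ is supported in a compact subset of $(0,1)^2$ that does not depend on $q$.
\end{lemma}

\subsection{Divergence in the plane}

\begin{theorem}\label{thm:plane}
Let $d=2$ and $Y=2$. Fix $H>0$, $\gamma\in(0,\frac12)$ and $p>1$. There is $c>0$ such that, for every large square number $n$, there are means $m_i\in(0,2)$ with
\[
\boxed{\ \Delta\le n^{-c}\qquad\text{and}\qquad\En|\hmu-m|^p\ge n^{c}.\ }
\]
The second inequality holds with probability at least $1-\pi_n$, for all independent counts in $\{0,1,2\}$ with these means.
\end{theorem}

The idea is that a wave of frequency $(\xi_1,\xi_2)$ costs about $|\xi_1\xi_2|^4$ in the penalty. We choose waves $u_j$ whose frequencies lie far apart on one hyperbola. Each wave is then affordable, while any product of two is not. The estimator behaves like the independence model for a contingency table and returns a product of marginals. It thus replaces $1+\sum u_j$ by $\prod(1+u_j)$, whose peaks are far higher. We apply this in many separate blocks, which amplifies the peaks and keeps $\theta^\star$ cheap.

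\subsubsection{Proof of Theorem~\ref{thm:plane}}

Constants may depend on $H,\gamma,p$. Choose an integer $\kappa$ with $p(\kappa-1)\ge\kappa+1$, and put $T=36\kappa$ and $L=\kappa T$. Split $\{1,\dots,L\}$ into $T$ blocks of $\kappa$ consecutive integers. With $N=B^9$, let $B$ be the largest integer for which $B^TN^{4L+6}\le1/\rho$. Then $B$ grows as a power of $n$, and
\begin{equation}\label{eq:scale}
\rho\asymp B^{-T}N^{-4L-6},\qquad 1/n\le\rho^2.
\end{equation}

\emph{Construction.} Fix an interval $O$ of positive length as in Lemma~\ref{lem:rep}(b). Fix smooth functions $\psi=\psi_1\otimes\psi_1$ and $\widetilde\psi$ with values in $[0,1]$ and supports in $O^2$, such that $\psi_1=1$ on some interval and $\widetilde\psi=1$ on the support of $\psi$. Let
\[
F(t)=\sum_{|a|<B}\Big(1-\frac{|a|}B\Big)e^{2\pi\mathrm{i}at}=\frac1B\Big(\frac{\sin\pi Bt}{\sin\pi t}\Big)^2
\]
be the Fej\'er kernel. For $1\le j\le L$ put $\omega_j=(N^j,N^{L+1-j})$ and $u_j(x)=\psi(x)(F(\omega_j\cdot x)-1)/(2\kappa)$. Define
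\[
f=B^{-T\widetilde\psi}\prod_{\text{blocks }\mathcal B}\Big(1+\sum_{j\in\mathcal B}u_j\Big),\qquad
f_0=B^{-T\widetilde\psi}\prod_{j=1}^L(1+u_j).
\]
Every factor in parentheses lies in $[\frac12,B]$, so $0<f\le1$. Both $\ln f$ and $\ln f_0$ are smooth and supported in $O^2$.

\emph{Penalties.} For $1\le\alpha+\beta\le8$ we have $|\partial_1^\alpha\partial_2^\beta u_j|\le CB^{2(\alpha+\beta)}N^{j\alpha+(L+1-j)\beta}$. Indices in one block differ by at most $\kappa-1$. The chain rule therefore gives
\[
\|\partial_1^4\partial_2^4\ln f\|_\infty\le CB^{16}N^{4L+4\kappa},\qquad
\|\partial_1^4\partial_2^4\ln f_0\|_\infty\le CB^{16}N^{4L+4}.
\]
Represent each logarithm by Lemma~\ref{lem:rep}(b), and distribute the measure $\nu$ among neighbouring sites with bilinear interpolation weights. This does not increase $\|\nu\|$. Since the mesh is $n^{-1/2}$, it changes $(K\otimes K)*\nu$ by at most $C\|\nu\|/n$. Call the resulting vectors $\theta^\star$ and $\theta_0$, and \emph{define} $m=\mu_{\theta^\star}$ and $\mu_0=\mu_{\theta_0}$. By \eqref{eq:scale},
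\begin{equation}\label{eq:costs}
\Delta\le CB^{-T+16+9(4\kappa-6)}=CB^{-38},\qquad\rho J(\theta_0)\le CB^{-T-2}.
\end{equation}
The same computation gives $\|\nu\|/n=o(\rho)$ in both cases. Hence, uniformly,
\begin{equation}\label{eq:close}
m=f\,(1+o(\rho)),\qquad\mu_0=f_0\,(1+o(\rho)).
\end{equation}
In particular $0<m<2$.

\emph{The splines cannot distinguish $m$ from $\mu_0$.} Expanding the products gives
\[
f_0-f=B^{-T}\sum_ac_a\,\psi^{\|a\|_0}e^{2\pi\mathrm{i}\,\xi(a)\cdot x},\qquad\xi(a)=\sum_ja_j\omega_j,\qquad0\le c_a\le1.
\]
Here $\|a\|_0$ counts nonzero entries. The sum is over those $a\in\mathbb Z^L$ with all $|a_j|<B$ that have two nonzero entries in a common block.

Let $i<j$ be the first and last nonzero positions of $a$. Then $|\xi_1(a)|\ge N^j/2$ and $|\xi_2(a)|\ge N^{L+1-i}/2$. At most $(2B)^{j-i+1}$ vectors $a$ share these positions. Four integrations by parts bound the Fourier transform of $K(\cdot-t)\psi_1^l$ by $C|\xi|^{-4}$, uniformly in $t$ and $1\le l\le L$. So, uniformly in $k$,
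\[
\Big|\int\phi_k(f_0-f)\Big|\le CB^{-T}\sum_{i<j}(2B)^{j-i+1}N^{-4(L+1+j-i)}\le CB^{2-T}N^{-4L-8}=o(\rho).
\]
The second derivatives of the integrand are $O((2B)^LN^{2L+2})=o(1/\rho)$. By the midpoint rule, replacing the integral by $\En$ costs $o(1/(n\rho))=o(\rho)$. The same estimates hold with $1$ in place of $\phi_k$, so $\En f_0\le2$. Together with \eqref{eq:close}, this yields $\max_k|\En[\phi_k(m-\mu_0)]|=o(\rho)$. For large $n$, the hypothesis of Lemma~\ref{lem:basic}(b) therefore holds on $\mathcal E$.

\emph{The peaks.} Let $A$ be the set where $\psi=1$ and every $\omega_j\cdot x$ is within $1/(2B)$ of an integer. On $A$ we have $F(\omega_j\cdot x)\ge4B/\pi^2$ for all $j$, so $\mu_0\ge cB^{L-T}$.

Fix a row of sites whose second coordinate satisfies $\psi_1=1$. The $j$th condition confines the first coordinate to intervals of length $N^{-j}/B$, repeated with period $N^{-j}$. The set $\{\psi_1=1\}$ contains at least $cN$ intervals of level $1$. Each interval of level $j$ contains at least $N/(2B)$ intervals of level $j+1$. The intervals of level $L$ are much longer than the mesh $n^{-1/2}\le\rho$. Summing over rows gives $\Pn(A)\ge cB^{-L}$.

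Apply Lemma~\ref{lem:basic}(b) with $a=cB^{L-T}$. By \eqref{eq:costs}, the part of $A$ where $\hmu<a/4$ has $\Pn$-measure at most $CB^{-L-2}$. Hence, on $\mathcal E$,
\[
\En|\hmu-m|^p\ge cB^{-L+p(L-T)}=cB^{T(p(\kappa-1)-\kappa)}\ge cB^T.
\]
This and \eqref{eq:costs} prove the theorem. \qed

\subsection{A mean squared error guarantee on the line}

\begin{theorem}\label{thm:line}
Let $d=1$. There is a constant $C$, depending only on $H$, such that for all $n$, $Y$ and $\gamma\in(0,\frac12)$, with probability at least $1-\pi_n$,
\[
\boxed{\ \En(\hmu-m)^2\le CY\inf_\theta\big\{D(m\|\mu_\theta)+2\rho J(\theta)\big\}\le CY\Delta.\ }
\]
\end{theorem}

The usual proof of such a bound would first show that $\hmu\le CY$. That is false here, by Theorem~\ref{thm:sharp} below. Instead we charge the squared error of each peak to the divergence and the penalty near it. To do so we test the optimality conditions against the fitted log-intensity, with its nearby zeros divided out.

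\subsubsection{Proof of Theorem~\ref{thm:line}}

We work on $\mathcal E$ and may assume $\pi_n<1$. Normalize by setting
\[
\mu=\hmu/Y,\quad\bar m=m/Y,\quad r=\mu-\bar m\ge-1,\quad\kl=\kl(\bar m,\mu),\quad\tau=\rho/Y,\quad\ell=\tau^{1/4}.
\]
The assumption $\pi_n<1$ implies $1/n\le\tau\le1$. The optimality conditions for \eqref{eq:crit} give $|\En[\phi_kr]|\le2\tau$ for all $k$. The appendix derives the following consequence.

\begin{lemma}\label{lem:test}
We have $\En[|r|\one_I]\le C(\ell+|I|)$ for every interval $I\subset[0,1]$, and
\[
|\En[qr]|\le C\tau\|q\|_\V+C\ell^3[q]\qquad\text{for every }q\in\V.
\]
\end{lemma}

Let $\Gamma$ be a large constant, to be chosen depending only on $H$. Constants written $C$ do not depend on $\Gamma$, while those written $C_\Gamma$ may. Put $s=\ln(\mu/\Gamma)$, a cubic spline on $[0,1]$. A \emph{peak} is a connected component of $\{s>0\}$ that contains a site with $s\ge1$. Let $\Omega$ be the union of the peaks. At the sites,
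\begin{equation}\label{eq:pointwise}
r^2\le C_\Gamma\kl,\quad|sr|\le C_\Gamma(\kl+\sqrt\kl)\quad\text{off }\Omega;\qquad
r^2\le\mu^2,\quad|sr|\le\mu^2/\Gamma\quad\text{on }\Omega.
\end{equation}
The first bound follows from \eqref{eq:hell}, and the last two are immediate. For the second, suppose first that $\bar m\le e^2\mu$. Then $|r|\le C\sqrt{\mu\,\kl}$ and $|s|\sqrt\mu\le C_\Gamma$. Otherwise $\kl\ge\frac12\bar m\ln(\bar m/\mu)\ge\bar m$, and we use $|sr|\le\bar m\ln(\bar m/\mu)+\bar m\ln(\Gamma/\bar m)$.

It remains to bound $\En[\mu^2\one_\Omega]$, and we may assume that $\Omega$ is not empty.

\emph{Mass and slope of a peak.} For a peak $U$, put $M=\En[\mu\one_U]$ and $S=\sup_U|s'|$. We have $\max(1/n,|U|/2)\le\Pn(U)\le M/\Gamma$. Lemma~\ref{lem:test} thus gives $M\le C\ell+CM/\Gamma$. For large $\Gamma$, this and \eqref{eq:hell} yield
\begin{equation}\label{eq:mass}
M\le C\ell,\qquad M\le4\En[\kl\,\one_U].
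\end{equation}
Since $\En\mu\le C<\Gamma$, the peak is not all of $[0,1]$. We can therefore choose an endpoint $z$ of $U$ with $s(z)=0$. Let $G$ be the largest value of $\mu$ at a site of $U$. Moving from that site towards $z$, we meet at least $n/S$ sites of $U$ with $\mu\ge G/e$, the starting site included. So $M\ge G/(eS)$, and
\begin{equation}\label{eq:slope}
\En[\mu^2\one_U]\le GM\le eSM^2.
\end{equation}

\emph{Neighbourhoods.} Let $\mathcal N$ be the set of chosen endpoints. If $|\mathcal N|\ge4$, let $h$ be the least radius for which $[z-h,z+h]$ contains four points of $\mathcal N$. Put $I=U\cup([z-h,z+h]\cap[0,1])$, and let $V$ be the variation of $s'''$ on $I$. If $|\mathcal N|\le3$, put $h=2$, $I=[0,1]$ and $V=\|s\|_\V$. In both cases (by Rolle's theorem in the first),
\begin{equation}\label{eq:rolle}
|s^{(j)}|\le CV(h+|U|)^{3-j}\quad\text{on }I,\qquad0\le j\le3.
\end{equation}
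If $x\in[z-h,z+h]$, then $z$ is either $x$ or one of the three nearest points of $\mathcal N$ on one side of $x$. Each $z$ serves at most two peaks. Hence no point lies in more than $15$ of the intervals $I$, and $\sum_UV\le15\|s\|_\V$.

We claim that every peak satisfies
\begin{equation}\label{eq:claim}
SM^2\le C\tau V+C_\Gamma\En[\kl\,\one_I]+\frac C\Gamma\En[\mu^2\one_{\Omega\cap I}].
\end{equation}
Translate so that $z=0$. Let $P$ be the polynomial of degree at most three that agrees with $s$ next to $0$ on the side of $U$, and put $g=s-P$. On $I$ we have $|g^{(j)}(x)|\le V|x|^{3-j}$ for $j\le3$, and $\|g^{(4)}\|\le V$.

Among the four numbers $8^{-j}M/400$, $0\le j\le3$, choose $\delta$ such that $P$ has no complex root with modulus in $(\delta/2,4\delta]$. For large $\Gamma$ we have $|U|\le\delta$. With $P_*=\max_{[-2\delta,2\delta]}|P|$, Markov's inequality gives
\begin{equation}\label{eq:S}
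S\le CP_*/\delta+V\delta^2.
\end{equation}
Let $C_0$ be a large absolute constant.

\emph{Case 1: $h\le4\delta$ or $P_*\le C_0V\delta^3$.} By \eqref{eq:rolle} or \eqref{eq:S}, $S\le CV\delta^2$. Then \eqref{eq:mass} gives $SM^2\le CVM^4\le C\tau V$.

\emph{Case 2: $h>4\delta$ and $P_*>C_0V\delta^3$.} Let $\psi_0(x)=\prod_i\delta/(x-z_i)$, where $z_i$ runs over the roots of $P$ of modulus at most $\delta/2$, with multiplicity. The product is real on the real axis, and it is not empty because $P(0)=0$.

The polynomial $Q=P\psi_0$ has degree at most two and no root of modulus at most $4\delta$. Thus $\frac14\le Q/Q(0)\le\frac94$ on $[-2\delta,2\delta]$, and $q_0:=|Q(0)|\ge cP_*$.

Multiply $\psi_0$ by a smooth cutoff at scale $\delta$ to obtain $\psi$, which vanishes for $|x|\le\delta$ and equals $\psi_0$ for $|x|\ge2\delta$. Let $\chi$ be a smooth cutoff at scale $h$, equal to $1$ for $|x|\le h/2$ and to $0$ for $|x|\ge h$. Our test function is
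\[
q=\pm\chi\,(Q+g\psi),\qquad\text{with the sign chosen so that }q(0)=q_0.
\]

We first bound its cost. On the complex circle $|x|=h$ we have $|P|\le CVh^3$ by \eqref{eq:rolle}, and $|\psi_0|\le2\delta/h$. Cauchy's estimates then give $|(\chi Q)^{(j)}|\le CV\delta h^{2-j}$ for $j\le4$.

Next, $|(\chi\psi)^{(j)}|\le C\delta|x|^{-1-j}\one_{|x|\ge\delta}$. Hence $|(g\chi\psi)^{(j)}|\le CV\delta|x|^{2-j}\one_{|x|\ge\delta}$ for $j\le3$, and
\[
\|(g\chi\psi)^{(4)}\|\le CV+CV\int_\delta^\infty\delta x^{-2}\,dx\le CV.
\]
Since $\delta\le h\le2$, we obtain $\|q\|_\V\le CV$ and $[q]\le C\delta V\le C\ell V$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:total}
|\En[qr]|\le C\tau V.
\end{equation}

For $|x|\le2\delta$ we have $|g\psi|\le CV\delta^3\le q_0/8$, provided $C_0$ is large. So $q_0/8\le q\le3q_0$ there, and for $\Gamma\ge100$,
\begin{equation}\label{eq:inside}
\En[qr\one_{|x|\le2\delta}]\ge q_0M/8-3q_0(4\delta+1/n)\ge q_0M/16\ge cSM^2.
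\end{equation}
The last step uses $S\le Cq_0/\delta$, which follows from \eqref{eq:S}, and $\delta\asymp M$.

For $|x|>2\delta$ we have $q=\pm\chi s\psi_0$, so $|q|\le C|s|\one_I\,\delta/|x|$. By \eqref{eq:mass},
\[
\En[\delta^2x^{-2}\one_{|x|>2\delta}]\le C(\delta+1/n)\le CM\le C\En[\kl\,\one_I].
\]
Now \eqref{eq:pointwise} and the Cauchy--Schwarz inequality give
\[
\En[|qr|\one_{|x|>2\delta}]\le C_\Gamma\En[\kl\,\one_I]+\frac C\Gamma\En[\mu^2\one_{\Omega\cap I}].
\]
Together with \eqref{eq:total} and \eqref{eq:inside}, this proves \eqref{eq:claim}.

\emph{Summation.} Sum \eqref{eq:slope} and \eqref{eq:claim} over the peaks, and fix $\Gamma$ large enough to absorb the last term. This gives $\En[\mu^2\one_\Omega]\le C\tau\|s\|_\V+C_\Gamma\En\kl$. Because $s$ has a zero, $\ln(\Gamma Y)\le\|\hth\|_1$, and so $\|s\|_\V\le CJ(\hth)$. Using \eqref{eq:pointwise} and undoing the normalization, we find
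\[
\En(\hmu-m)^2\le C_\Gamma Y\{D(m\|\hmu)+\rho J(\hth)\}.
\]
Lemma~\ref{lem:basic}(a) completes the proof. \qed

\subsection{Sharpness on the line}

\begin{theorem}\label{thm:sharp}
Let $d=1$, $Y=2$, $H\ge1$ and $\gamma\in(0,\frac12)$. For every sufficiently large fixed $G$ and all large $n$, there are means $m_i\in(0,2)$ with $\Delta>0$ such that, with probability tending to one,
\[
\boxed{\ \Pn\{\hmu\ge G/12\}\ge c\,G^{-2}\Delta,\ }
\]
where $c>0$ is absolute. In particular $\En|\hmu-m|^p\ge c_pG^{p-2}\Delta$, so no bound $\En|\hmu-m|^p\le C\Delta$ holds for any $p>2$.
\end{theorem}

The example sits at the edge of the domain. Narrow features of the intensity force the fitted spline to be steep nearby. The spline then compresses a small cluster of events at the boundary into a tall peak.

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

A \emph{profile} is a piecewise smooth $C^2$ function $v$ on $[0,\infty)$ that vanishes beyond $9$ and has $v''(0)=0$. We extend it affinely to the left, so that $v^{(4)}$ is a measure on $[0,9]$. The appendix constructs the following pair.

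\begin{lemma}\label{lem:profile}
For every large $G$ there are profiles $v_0,v_1$ and a number $\Lambda$ with the following properties, where $r=e^{v_1}-e^{v_0}$, $\eta(t)=\frac1{12}\int_0^9|x-t|^3r(x)\,dx$ and $C$ is absolute.
\begin{enumerate}
\item[(i)] $e^{v_1}\le\frac32$ on $[0,\infty)$, and $e^{v_0}\ge G/e$ on $[0,G^{-8}/108]$.
\item[(ii)] $r$ is orthogonal to quadratics on $[0,9]$, and $\sup_{t\ge0}|\eta(t)|<\Lambda$.
\item[(iii)] $0<\Lambda\|v_1^{(4)}\|\le CG^{-6}$ and $\Lambda\|v_0^{(4)}\|-\int\eta\,dv_0^{(4)}\le CG^{-8}$.
\end{enumerate}
\end{lemma}

Fix $G$ and let $n\to\infty$. Since $H\ge1$, on $[-1,1]$ we have $K(x)=\frac{\beta}{12}|x|^3+1-\frac{3x^2}{2H^2}$, with $\beta=9/H^3$. The leftmost site has the smallest weight $w_1$. Define $h$ by $\beta\Lambda h^4=\rho w_1$. Then $h\to0$ and $1/n=o(h^8)$. Moreover, $w_k=w_1(1+O(h))$ when $x_k\le10h$.

For a profile $v$, let $v_h=v(\cdot/h)$ and $\nu=v_h^{(4)}/\beta$. Integration by parts shows that, on $[0,1]$, $v_h-K*\nu$ is an affine function with coefficients $O(|v_h(0)|+|v_h'(0)|)=O(1/h)$. Represent this affine function by Lemma~\ref{lem:rep}(a), where now $\Z=\{0,1\}$.

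Replace each $K'(\cdot-z)$ by the one-sided four-point difference quotient in the center $z$, directed into $[0,1]$, with step $h^{7/4}$. This formula is exact for cubics. It is therefore exact at distance more than $3h^{7/4}$ from $z$, and elsewhere it errs by $O(h^{7/2})$. The measure added to $\nu$ in this way has norm $O(h^{-11/4})=o(h^{-3})$.

Finally, move all mass to the nearest sites, at a uniform error of $O(h^{-3}/n)$. We obtain a vector $\theta(v)$ with
\[
\|s_{\theta(v)}-v_h\|_\infty=o(1),\qquad\En|s_{\theta(v)}-v_h|=O(h^{17/4}),\qquad\rho J(\theta(v))\le h\Lambda\|v^{(4)}\|+o(h).
\]
Take $\theta^\star=\theta(v_1)$ and $\theta_0=\theta(v_0)$, and put $m=\mu_{\theta^\star}$ and $\mu_0=\mu_{\theta_0}$. For large $n$, (i) and (iii) give $0<m<2$ and $0<\Delta\le ChG^{-6}$.

By (ii), $\int_0^1\phi_k(x)r(x/h)\,dx=\beta h^4\eta(x_k/h)$. The integrand has variation $O(1)$, so its Riemann sum errs by $O(1/n)$. With \eqref{eq:hoeff}, we get
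\[
\En[\phi_k(y-\mu_0)]=\beta h^4\eta(x_k/h)+o_P(h^4)\qquad\text{uniformly in }k.
\]
By (ii), the hypothesis of Lemma~\ref{lem:basic}(b) holds with probability tending to one. Multiplying the last display by $\theta_{0,k}$ and summing gives
\[
\rho J(\theta_0)-\En[(y-\mu_0)s_{\theta_0}]\le h\Big(\Lambda\|v_0^{(4)}\|-\int\eta\,dv_0^{(4)}\Big)+o_P(h)\le ChG^{-8}+o_P(h).
\]
By (i), $\Pn\{\mu_0\ge G/3\}\ge chG^{-8}$. By Lemma~\ref{lem:basic}(b), the part of this set where $\hmu<G/12$ has measure at most $ChG^{-9}$, with probability tending to one. For large $G$, what remains has measure at least $chG^{-8}\ge c'G^{-2}\Delta$. \qed

\section{Conclusion}

On a fully observed regular grid, the KL bound of \cite{osama} extends to the mean squared error on the line and, in general, no further. In the plane, with tensor-product splines, it extends to no $L^p$ error with $p>1$. The counterexamples depend on $n$ and $\gamma$ and need very large samples. They rule out stronger theorems but do not describe typical data.

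The results bear on two parts of the method. First, the failure is due to overprediction alone. By \eqref{eq:source} and \eqref{eq:hell}, the clipped predictor $\min(\hmu,Y)$ has mean squared error at most $4Y\Delta$. A guarantee of this form survives without clipping on the line, but not in the plane.

Second, the minimization algorithm of \cite{osama} is derived by bounding the Hessian of the loss by $n^{-1}Y\Phi\Phi^\top$. In our setting this is equivalent to $\max_i\mu_\theta(x_i)\le Y$. Theorems~\ref{thm:plane} and~\ref{thm:sharp} show that it can fail at the minimizer itself, by an unbounded factor. We make no claim about the convergence of that algorithm or about conformal coverage.

\section*{Appendix}

\subsection*{Spline representations (Lemma~\ref{lem:rep})}

The measure $K^{(4)}$ has masses $\frac3{2H^3}(1,-4,6,-4,1)$ at $-2H,\dots,2H$. For $g$ vanishing outside $[0,1]$, let $\mathcal Tg$ be the restriction of $K^{(4)}*g$ to $[0,1]\setminus\Z$. On each set $(x+H\mathbb Z)\cap[0,1]$, the operator $\mathcal T$ is a Toeplitz matrix of bounded size. Its symbol is a positive multiple of $(1-\cos t)^2$, so it is positive definite.

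A translate by $jH$ of a component of $[0,1]\setminus\Z$ is either another component or disjoint from $[0,1]$. Hence, on each component, $\mathcal T^{-1}q$ is a fixed linear combination of translates $q(\cdot+jH)$.

If $[q]=0$, then $g=\mathcal T^{-1}q$, extended by zero, is $C^2$ on $\mathbb R$. So $\nu=g^{(4)}$ is a measure on $[0,1]$ with $\|\nu\|\le C\|q\|_\V$, and $K*\nu=K^{(4)}*g=q$ on $[0,1]$. Applying this construction in each variable proves (b).

For (a), subtract from $q$ the polynomial $P$ of degree less than $3|\Z|$ that matches $q,q',q''$ on $\Z$. Its coefficients are $O([q])$. By linearity and finite dimension, it suffices to find some representation of each such $P$. The function $P-K*\mathcal T^{-1}P^{(4)}$ is a cubic on $[0,1]$, so it suffices to represent cubics.

The $2|\Z|$ functions $K(\cdot-z)$ and $K'(\cdot-z)$ belong to the space of $C^1$ piecewise cubics on $[0,1]$ with nodes $\Z$, which has dimension $2|\Z|$. Suppose that $K*\lambda=0$ on $[0,1]$, where $\lambda=\sum_z(b_z\delta_z+a_z\delta_z')$. Then $\int\widehat K|\widehat\lambda|^2=\langle\lambda,K*\lambda\rangle=0$, which forces $\lambda=0$. These functions therefore form a basis of that space. \qed

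\subsection*{Test functions (Lemma~\ref{lem:test})}

We have $\En[\phi_k\mu]\le1+2\tau\le3$, and $\phi_k\ge\frac14$ within distance $H$ of $x_k$. Covering the sites by boundedly many such neighbourhoods gives $\En|r|\le C$.

The function $\eta(t)=\En[rK(\cdot-t)]$ is therefore $C$-Lipschitz. It satisfies $|\eta|\le2\tau$ at the sites, and $1/n\le\tau$, so $|\eta|\le C\tau$ on $[0,1]$.

Let $W=\sup_{|I|\le\ell}\En[|r|\one_I]$. On an interval of length $\ell$, the variation of $\eta'''$ is at most $CW$. There $\eta$ differs from a cubic by at most $CW\ell^3$, and the derivatives differ by at most $CW\ell^2$. Markov's inequality gives $|\eta'|\le C(\ell^3+\ell^2W)$ on $[0,1]$. By Lemma~\ref{lem:rep}(a),
\begin{equation}\label{eq:pretest}
|\En[qr]|\le C\tau\|q\|_\V+C(\ell^3+\ell^2W)[q].
\end{equation}

Both claims follow once we show that $W\le C\ell$. Given $I$ with $|I|\le\ell$, one of the next $|\Z|+1$ open intervals of length $\ell$ on each side of $I$ avoids $\Z$. Take a smooth $q$ with $\one_I\le q\le1$ that rises and falls on these two intervals. Then $[q]\le1$, $\|q\|_\V\le C\ell^{-3}$ and $\En q\le C\ell$. Since $|r|\le r+2$, \eqref{eq:pretest} gives $W\le C\ell+C\ell^2W$. If $C\ell^2\le\frac12$, this is the desired bound. Otherwise $\ell\ge c$, and $W\le\En|r|\le C\ell$. \qed

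\subsection*{The boundary profiles (Lemma~\ref{lem:profile})}

\emph{A spline and its certificate.} Define
\[
\sigma(x)=\begin{cases}16x^3-108x-108(x-2)_+^3,&0\le x\le3,\\
-15(7-x)_+^3+40(6-x)_+^3-120(4-x)_+^3,&x\ge3.\end{cases}
\]
Both formulas give $\sigma(3)=\sigma'(3)=0$ and $\sigma''(3)=-360$, so $\sigma$ is a profile. It is negative on $(0,3)\cup(3,7)$. The measure $\sigma^{(4)}$ has masses
\[
96,\ -648,\ 1122,\ -720,\ 240,\ -90\qquad\text{at}\qquad0,\ 2,\ 3,\ 4,\ 6,\ 7.
\]
With $T_3(t)=4t^3-3t$, let
\[
\zeta(x)=\begin{cases}1,&x\le0,\\ T_3((x-1)/2),&0\le x\le3,\\ -T_3((x-5)/2),&3\le x\le7,\\ -1,&x\ge7.\end{cases}
\]
Then $\zeta$ is continuous and $|\zeta|\le1$. At each of the six points above, $\zeta$ equals the sign of the mass. Hence $\int\zeta\,d\sigma^{(4)}=\|\sigma^{(4)}\|$.

As a distribution, $\zeta^{(4)}=\mathcal D_0+\mathcal D_3+\mathcal D_7$, where $\mathcal D_j$ is supported at $j$ and has order at most two. In particular, $\langle\mathcal D_0,q\rangle=3q(0)+3q'(0)$. Three integrations by parts give
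\begin{equation}\label{eq:zeta}
\tfrac1{12}\langle\zeta^{(4)},|\cdot-t|^3\rangle=-\tfrac12\int\zeta'(x)\operatorname{sign}(x-t)\,dx=\zeta(t).
\end{equation}

\emph{The profiles.} Fix smooth cutoffs $\chi_0,\chi_3$ with values in $[0,1]$, where $\chi_j$ equals $1$ within distance $\frac12$ of $j$ and vanishes beyond distance $1$. On $[0,\infty)$ put
\[
v_0=G^8\sigma+\chi_0\ln G,\qquad\epsilon=G^{-14}.
\]
This $v_0$ satisfies (i). We now choose $v_1$ so that $r$ approximates $\epsilon\zeta^{(4)}$.

On $[0,1]$, the function $e^{v_0}$ has mass $\sim G^{-7}/108$, first moment $O(G^{-15})$ and second moment $O(G^{-23})$. Choose an affine $p_0$ such that
\[
\int_0^\infty qe^{p_0}=\int_0^1qe^{v_0}+\epsilon\langle\mathcal D_0,q\rangle\qquad\text{for all affine }q.
\]
The right side has mass $\sim G^{-7}/108$ and first moment $\sim3G^{-14}$. So $e^{p_0(x)}=\alpha e^{-x/l}$, with $l\sim324G^{-7}$ and $\alpha\to1/(108\cdot324)$.

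On $[2,4]$, Laplace's method shows that $e^{v_0}$ has mass $\sim G^{-4}\sqrt{2\pi/360}$, mean $3+o(G^{-4})$ and variance $\sim G^{-8}/360$. Adding $\epsilon\mathcal D_3$ changes the moments of order $0,1,2$ about $3$ by $O(G^{-14})$, which preserves these asymptotics. So there is a concave quadratic $p_3$, with coefficients $O(G^8)$ and $\max e^{p_3}\to1$, such that
\[
\int_{\mathbb R}qe^{p_3}=\int_2^4qe^{v_0}+\epsilon\langle\mathcal D_3,q\rangle\qquad\text{for all quadratic }q.
\]

Let $g_1=\epsilon\mathcal D_7*\varphi$, where $\varphi$ is a fixed smooth probability density rescaled to have support in $[0,G^{-2}]$. Then $|g_1^{(j)}|\le CG^{2j-8}$ for $j\le4$. For a smooth $g_2$ supported in $[8,9]$, define
\[
v_1=\chi_0p_0+\chi_3p_3+(1-\chi_0-\chi_3)G^8\sigma+\ln(1+g_1+g_2).
\]
Then $r=0$ on $[1,2]\cup[4,7]$, and $r=g_1+g_2$ on $[7,9]$. At distances between $\frac12$ and $1$ from $0$ or $3$, both profiles are at most $-cG^7$. These zones, and the tails of $e^{p_0}$ and $e^{p_3}$, contribute exponentially small errors below.

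\emph{Verification.} First take $g_2=0$. Let $q$ have derivatives of order at most three bounded by $1$ on $[0,9]$. Taylor expansion of $q$ to first order at $0$ and to second order at $3$ gives
\begin{equation}\label{eq:approx}
\Big|\int_0^9qr-\epsilon\langle\zeta^{(4)},q\rangle\Big|\le C(G^{-21}+G^{-16}+\epsilon G^{-2})\le CG^{-16}.
\end{equation}
The three terms come from the points $0$, $3$ and $7$.

Since $\zeta^{(4)}$ annihilates quadratics, the moments of $r$ of order $0,1,2$ are $O(G^{-16})$. Cancel them by taking $g_2$ to be a combination of three fixed smooth functions, with coefficients $O(G^{-16})$. Then $r$ is orthogonal to quadratics and \eqref{eq:approx} still holds. Moreover, $v_1$ is a nonzero profile with $e^{v_1}\le\frac32$ and $\|v_1^{(4)}\|\le CG^8$.

By \eqref{eq:zeta} and \eqref{eq:approx}, $|\eta-\epsilon\zeta|\le CG^{-16}$ on $[0,9]$. Both functions are constant beyond $9$. Set
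\[
\Lambda=\sup_{t\ge0}|\eta(t)|+G^{-16}=\epsilon+O(G^{-16}).
\]
Then (ii) holds, and $\Lambda\|v_1^{(4)}\|\le CG^{-6}$. Finally, because $\int\zeta\,d\sigma^{(4)}=\|\sigma^{(4)}\|$,
\[
\Lambda\|v_0^{(4)}\|-\int\eta\,dv_0^{(4)}\le CG^{-16}G^8+C\epsilon\ln G\le CG^{-8}.
\]
This proves (iii). \qed

\end{document}
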